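# LOCAL CONVERGENCE AT THE RATE $(C/k)^k$ OF VARIABLE METRIC ALGORITHMS FOR DEGENERATE NONLINEAR PROGRAMS UNDER SECOND-ORDER SUFFICIENCY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Han proved that his variable metric algorithm converges locally and superlinearly under linear independence, strict complementarity and second-order sufficiency, from a starting matrix near the Hessian of the Lagrangian. We keep his Lipschitz condition on second derivatives and second-order sufficiency. If the multiplier is unique, we show that his algorithm, with his updates and starting conditions, has summable primal error ratios. Its error after $k$ steps is therefore at most $(C/k)^k$. The Davidon–Fletcher–Powell and Powell updates attain this bound in the worst case, up to the value of $C$, on one quadratic program in five variables without strict complementarity. When the subproblem is stabilized and given a step bound, no constraint qualification is needed and Powell's update may start from any symmetric matrix. From a close enough primal–dual point, convergence is then Q-superlinear and the distance to the Kuhn–Tucker set is again at most $(C/k)^k$.

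## 1. Introduction

We study the local behavior of variable metric methods for the problem

$$(P)\qquad \text{minimize } f(x)\quad\text{subject to } g_i(x)\le 0,\quad i=1,\dots,m,$$

where $x\in R^n$ and no convexity is assumed.

The main theorem of Han [9, Theorem 5.2] gives local Q-superlinear convergence for a family of rank-two updates. It assumes independent active gradients, strict complementarity, second-order sufficiency and an accurate starting matrix, and it gives no explicit superlinear bound. Assuming throughout only second-order sufficiency and second derivatives that are Lipschitz at the solution, we prove the following local results.

1. If the multiplier is unique, Han's conclusion holds for his unchanged algorithm and starting conditions. Moreover $\sum_k\|x^{k+1}-x^*\|/\|x^k-x^*\|\le C\eta$, where $\eta$ measures the starting errors. Hence $\|x^k-x^*\|\le(C\eta/k)^k\|x^0-x^*\|$ (Theorem 5.2).
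2. With a safeguarded subproblem and Powell's update, the multiplier need not be unique and the symmetric starting matrix is arbitrary. Convergence is Q-superlinear, and the distance to the Kuhn–Tucker set is at most $(C/k)^k$. The neighborhood of convergence depends on a bound for the starting matrix (Theorem 5.2).
3. The bound in item 1 is exact up to $C$ on a fixed problem without strict complementarity. On this class of problems, no power below one of the error ratios is always summable (Theorem 6.2).
4. Han left the superlinear convergence of two nonsymmetric updates open. We prove it for the primal iterates, given a unique multiplier and an accurate starting matrix. Pearson's update also requires a positive definite Hessian (Theorem 5.3).

Section 2 describes the algorithms and earlier work. Sections 3 and 4 derive convergence and its rate from a general condition on the matrices, which Section 5 verifies for specific updates. Section 6 contains the lower bounds and Section 7 some comments.

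Norms are Euclidean, $\preceq$ is the semidefinite order, and $\nabla g$ is the $n\times m$ matrix of constraint gradients. The letter $C$ and the symbols $O$ and $\asymp$ involve constants that may change from line to line. They may depend on the problem, the update and the set of permitted starting matrices, but not on $k$ or on the particular start. We put $0/0=0$ and $0\ln0=0$.

## 2. The Algorithms

Write $z=(x,u)$ and $L(z)=f(x)+u^Tg(x)$. Let $Q(x,H)$ be the program

$$\min_s\ \nabla f(x)^Ts+\tfrac12s^THs\quad\text{s.t.}\quad g(x)+\nabla g(x)^Ts\le0 .$$

As in [9], $(x+s,u^+)$ is a *z-solution* when $(s,u^+)$ is a Kuhn–Tucker pair of $Q(x,H)$.

**Algorithm I** (Han). Given $z^k$ and $H_k$, take as $z^{k+1}$ a z-solution of $Q(x^k,H_k)$ nearest to $z^k$. Then update $H_k$.

For the safeguarded method put

$$\sigma=\sigma(z)=\|(\nabla_xL(z),\min\{u,-g(x)\})\|,\qquad \rho=\sigma(1+|\ln\sigma|).$$

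When $\sigma>0$, consider the quadratic program

$$\min_{s,u^+}\ \nabla f(x)^Ts+\tfrac12s^THs+\tfrac12\sigma\|u^+\|^2$$
$$\text{s.t.}\quad \bar g:=g(x)+\nabla g(x)^Ts-\sigma(u^+-u)\le0,\qquad\|s\|_\infty\le\rho .$$

It has a minimizer for every symmetric $H$. Its Kuhn–Tucker points are the feasible points satisfying

$$\nabla_xL(x,u^+)+Hs+\nu=0,\qquad u^+\ge0,\qquad \bar g^Tu^+=0,\tag{2.1}$$

where $\nu$ is an outward normal to the box at $s$.

**Algorithm II.** Given $z^k$ and $H_k$, take any Kuhn–Tucker point of this program and put $z^{k+1}=(x^k+s,u^+)$. Then update $H_k$. If $\sigma(z^k)=0$, put $z^{k+1}=z^k$.

Both algorithms update with

$$s^k=x^{k+1}-x^k,\qquad y^k=\nabla_xL(x^{k+1},u^{k+1})-\nabla_xL(x^k,u^{k+1}),$$

and leave $H_k$ unchanged if $s^k=0$.

Boggs, Tolle and Wang [1] characterized primal superlinear convergence of methods like Algorithm I. Bonnans [2] developed the qualitative theory under a unique multiplier and second-order sufficiency. The stabilizing term in Algorithm II is due to Wright [17], and Fernández and Solodov [5] analyzed it under second-order sufficiency alone. The closest predecessor of item 2 is Fernández [4], who proved superlinear convergence of a quasi-Newton version by bounded deterioration. We add the explicit rate and the arbitrary starting matrix. Combining a step bound with an indefinite update goes back to Powell [14].

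The explicit bounds known to us for the classical rank-two updates with unit steps have the form $(C/k)^{k/2}$ and concern unconstrained problems; see Rodomanov and Nesterov [15] and Jin and Mokhtari [11]. Jin and Yu [12] treat convex problems with linear equations. Their bound $(C/k)^k$ is for the objective gap and corresponds to $(C/k)^{k/2}$ in distance. Faster rates are available for methods that use Hessian information to choose the updating direction [13,16].

We borrow the projection form of the updates from [3], the ordering of the convex Broyden class from [7], and the use of a trace as a potential from [15,16]. Here the trace is applied to a semidefinite majorant of an indefinite error matrix. That error is then measured between two consecutive directions, which doubles the exponent.

## 3. Local Convergence Theorems

Fix a Kuhn–Tucker pair $z^*=(x^*,u^*)$, and put $A=\nabla_{xx}L(z^*)$ and $J=\nabla g(x^*)$. Let $I_+$ and $I_0$ be the active indices with $u_i^*>0$ and $u_i^*=0$ respectively. The critical cone is

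$$\mathcal C=\{v:\ (J^Tv)_i=0\ (i\in I_+),\ \ (J^Tv)_i\le0\ (i\in I_0)\}.$$

**Standing assumptions.** The functions $f$ and $g_i$ are $C^2$ near $x^*$, and their Hessians at $x$ differ from those at $x^*$ by $O(\|x-x^*\|)$. The matrix $A$ is *positive on* $\mathcal C$, that is, $v^TAv>0$ for $0\ne v\in\mathcal C$.

Let $U$ be the set of multipliers at $x^*$, and $\hat u$ the point of $U$ nearest to $u$. Put

$$d(z)=\|z-(x^*,\hat u)\|,\qquad A(z)=\nabla_{xx}L(x^*,\hat u).$$

Both functions are Lipschitz. We use two known error bounds.

- The distance from a point to a fixed nonempty polyhedron is at most a constant times the violation of its defining linear conditions (Hoffman [10]).
- Under the standing assumptions, $\sigma(z)\asymp d(z)$ near $z^*$ [6,8].

Integrating $\nabla_{xx}L(\cdot,u^+)$ along a step from $z$ to $z^+$ near $z^*$ gives

$$\|y-A(z)s\|\le C\,(d(z)+\|z^+-z\|)\,\|s\|.\tag{3.1}$$

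**Definition 3.1:** Every compact set $\mathcal H$ of symmetric matrices is *admissible* for Algorithm II. It is admissible for Algorithm I if, in addition, its members are positive on $\mathcal C$ and $U=\{u^*\}$. □

For one step write $d=d(z)$, $d^+=d(z^+)$, $e=x-x^*$, $e^+=x^+-x^*$ and $E=H-A(z)$. Put $b=\|e\|$ for Algorithm I and $b=d$ for Algorithm II. The next lemma adapts arguments of the kind used in [2,5] to matrices that may be far from $A$.

**Lemma 3.2:** Let $\mathcal H$ be admissible. For all $z$ near $z^*$ and all $H\in\mathcal H$ the next iterate exists, and every choice of it satisfies

$$\|z^+-z\|\le C(d+\|s\|),\qquad\|s\|\le Cd|\ln d|,\tag{3.2}$$
$$d^+\le C(\|Es\|+b^2),\tag{3.3}$$
$$\|e^+\|^2\le C(|e^{+T}Es|+b^3).\tag{3.4}$$

For Algorithm I we also have

$$d^+\le C\|e\|.\tag{3.5}$$

**Proof for Algorithm I:** Suppose that $Jw=0$, that $w$ vanishes at the inactive indices, and that $w_i\ge0$ on $I_0$. Then $u^*+tw\in U$ for small $t>0$, so $w=0$. By Gordan's theorem some $v$ therefore has $(J^Tv)_i<0$ for all active $i$.

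Let $x^j\to x^*$ and $H_j\to H$ in $\mathcal H$. By second-order sufficiency, $0$ is the only minimizer of $Q(x^*,H)$ in some closed ball about $0$. For large $j$ the point $\|x^j-x^*\|^{1/2}v$ is feasible for $Q(x^j,H_j)$. Hence the minimizers of $Q(x^j,H_j)$ in that ball tend to $0$ and are Kuhn–Tucker points. Their multipliers are bounded, since otherwise a normalized limit would be a nonzero $w$ as above. They therefore tend to $u^*$. The set of z-solutions is closed and $\mathcal H$ is compact, so $z^+$ exists and tends to $z^*$ as $z\to z^*$, uniformly in $H$.

Put $\Delta=u^+-u^*$ and $\bar g=g(x)+\nabla g(x)^Ts$. Taylor expansion gives

$$Ae^++Es+J\Delta=O(\|e\|^2+\|e\|d^+),\qquad \bar g-g(x^*)=J^Te^++O(\|e\|^2+\|e\|d^+).\tag{3.6}$$

Since $z^+$ is near $z^*$, we have $\bar g_i=0$ on $I_+$, $\bar g_i\le0\le\Delta_i$ on $I_0$, and $\Delta_i=0$ at the inactive indices. Also $\Delta^T(\bar g-g(x^*))=0$.

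We claim that, for $z$ near $z^*$,

$$d^+\le C(\|Be^++J\Delta\|+\|e\|^2)\quad\text{for all }B\in\mathcal H\cup\{A\}.$$

Otherwise, along a sequence $z\to z^*$ the matrices converge to some $B$, and $(e^+,\Delta)/d^+$ tends to a unit vector $(\xi,w)$ with

$$B\xi+Jw=0,\qquad\xi\in\mathcal C,\qquad w^TJ^T\xi=0,$$

where $w$ has the signs described above. Then $\xi^TB\xi=0$, so $\xi=0$, and then $w=0$. This is a contradiction.

By (3.6), $He^++J\Delta=O(\|e\|)$. The choice $B=H$ thus gives (3.5), and with it (3.2). The remainders in (3.6) are now $O(\|e\|^2)$, and $B=A$ gives (3.3).

Multiply the two relations (3.6) by $e^+$ and $\Delta$ respectively. This gives $e^{+T}Ae^+=-e^{+T}Es+O(\|e\|^3)$. By Hoffman's bound $e^+$ is within $O(\|e\|^2)$ of $\mathcal C$, so $\|e^+\|^2\le Ce^{+T}Ae^++O(\|e\|^3)$. This proves (3.4).

**Proof for Algorithm II:** We may assume $\sigma>0$. Put $\Delta=u^+-\hat u$ and $t=d+\|s\|$, so that $\|e^+\|\le t=O(\rho)$. Taylor expansion and $\sigma\asymp d$ give

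$$A(z)e^++Es+\nabla g(x)\Delta+\nu=O(d^2),\qquad \bar g-g(x^*)=\nabla g(x)^Te^+-\sigma\Delta+O(d^2).\tag{3.7}$$

Complementarity implies $\Delta^T(\bar g-g(x^*))\ge0$. Near $z^*$ we have $\|e\|\le\rho/2$, and so $\nu^Te^+\ge\rho\|\nu\|/2$. Multiply the relations (3.7) by $e^+$ and $\Delta$, and use $Cd^2\|\Delta\|\le\frac12\sigma\|\Delta\|^2+O(d^3)$. The result is

$$e^{+T}A(z)e^++\tfrac12\sigma\|\Delta\|^2+\tfrac12\rho\|\nu\|\le-e^{+T}Es+Cd^2t.\tag{3.8}$$

Thus $\sigma\|\Delta\|^2+\rho\|\nu\|=O(t^2)$. It follows that $\|\nu\|=O(t)$ and that $\|\Delta\|=O(\rho/\sqrt\sigma)$ is small. Hence $u_i^+>0$ on $I_+$, and $u_i^+=0$ at the inactive indices.

The polyhedron

$$\{w\ge0:\ \nabla_xL(x^*,w)=0,\ \ w_i=0\text{ whenever }u_i^+=0\}$$

therefore contains $u^*$ and lies in $U$. Only finitely many such polyhedra occur. By (2.1), $\nabla_xL(x^*,u^+)=O(t)$, so Hoffman's bound gives a point $w$ of this polyhedron with $\|w-u^+\|=O(t)$.

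The vector $h=w-\hat u$ satisfies $Jh=0$, $h^Tg(x^*)=0$ and $h^T\bar g\ge0$. Multiplying the second relation (3.7) by $h$ gives $\sigma h^T\Delta\le Cdt\|h\|$. Since $\Delta=h+O(t)$, we obtain $\|h\|=O(t)$ and $\|\Delta\|=O(t)$. This proves (3.2).

Now $\bar g-g(x^*)=J^Te^++O(dt)$, so $e^+$ is within $O(dt)$ of $\mathcal C$. The matrices $A(z)$ are uniformly positive on $\mathcal C$ near $z^*$. Hence (3.8) gives $\|e^+\|^2\le C(|e^{+T}Es|+dt^2)$. Since $t\le2d+\|e^+\|$ and $d$ is small, (3.4) follows.

Finally, (2.1) and (3.1) give $\nabla_xL(z^+)=-Es-\nu+O(t^2)$, while $g(x^+)=\bar g+O(t^2)$. Therefore

$$d^+\le C\sigma(z^+)\le C(\|Es\|+\|\nu\|+t^2).$$

If $\nu\ne0$, then $\|s\|\ge\rho$ and $\|e^+\|\ge\|s\|/2$. In that case (3.4) yields $\|s\|\le C\|Es\|$, and so $\|\nu\|\le C\|Es\|$. Since $t\le2d+d^+$ and $d^+$ is small, (3.3) follows. □

We shrink the neighborhood so that (3.2) implies

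$$\|z^+-z\|\le d^{1/2},\qquad d^+\le Cd|\ln d|\le d^{1/2}<1.\tag{3.9}$$

We now state the condition on the matrices. Let $M(z)$ be symmetric, nonsingular and Lipschitz near $z^*$, and put $M_k=M(z^k)$. Let $p^k$ be the unit vector along $M_k^{-1}s^k$, with $p^k=0$ if $s^k=0$. For a constant $C_0\ge0$ define

$$P_k=I-p^kp^{kT},\qquad W_0=C_0\|E_0\|I,\qquad W_{k+1}=P_kW_kP_k+d_k^{1/2}I.\tag{3.10}$$

The matrices $W_k$ are used only in the analysis.

**Definition 3.3:** An update is *majorized* on a compact set $\mathcal H_0$ if there are an admissible $\mathcal H$, a function $M$, and constants $C_0$ and $\theta>0$ with the following property. Whenever

$$H_0\in\mathcal H_0,\qquad\|z^0-z^*\|\le\theta,\qquad\sum_{k<K}d_k^{1/2}\le\theta,\tag{3.11}$$

the matrices $H_0,\dots,H_K$ are defined, lie in $\mathcal H$, and satisfy

$$-W_k\preceq M_kE_kM_k\preceq W_k.\tag{3.12}$$

□

We may always decrease $\theta$. By (3.9), condition (3.11) keeps $z^0,\dots,z^K$ within $2\theta$ of $z^*$, so Lemma 3.2 applies. Also $\|W_k\|\le\|W_0\|+\theta$. Put

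$$\alpha_k=p^{kT}W_kp^k,\qquad |v|_k=\|W_k^{1/2}M_k^{-1}v\|.$$

Since $\operatorname{tr}(P_kW_kP_k)=\operatorname{tr}W_k-\alpha_k\ge0$, taking traces in (3.10) gives

$$\sum_{k\le K}\alpha_k\le nC_0\|E_0\|+n\sum_{k<K}d_k^{1/2}.\tag{3.13}$$

By (3.12), the matrix $(W_k+tI)^{-1/2}M_kE_kM_k(W_k+tI)^{-1/2}$ has norm at most one for every $t>0$. Letting $t\to0$, we get

$$|v^TE_kw|\le|v|_k|w|_k,\qquad \|E_ks^k\|\le C|s^k|_k\le C\alpha_k^{1/2}\|s^k\|.\tag{3.14}$$

**Theorem 3.4:** Let the update be majorized on $\mathcal H_0$. For all $H_0\in\mathcal H_0$ and all $z^0$ in a neighborhood of $z^*$, the iterates are defined and converge Q-superlinearly to a point $\bar z\in\{x^*\}\times U$. Moreover $\sum d_k^{1/4}\le C$, and for Algorithm I, $\sum d_k^{1/4}\le Cd_0^{1/4}$.

**Proof:** Assume (3.11) for some $K$. Insert (3.14) and $\|s^k\|\le\|e^k\|+d_{k+1}$ into (3.3). For small $\theta$ we find a constant $\bar\alpha>0$ such that $\alpha_k\le\bar\alpha$ implies

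$$d_{k+1}\le C(\alpha_k^{1/2}\|e^k\|+b_k^2)\le\tfrac12d_k.\tag{3.15}$$

Call step $k$ *good* if $\alpha_k\le\bar\alpha$, and *bad* otherwise. By (3.13) there are at most $N$ bad steps, with $N$ independent of $K$ and of the start.

By (3.9) and (3.15), $d_k\le d_0^{2^{-N}}$ for $k\le K$. These indices fall into at most $N+1$ stretches, along each of which $d_k$ at least halves at every step. Hence

$$\sum_{k\le K}d_k^{1/2}\le\sum_{k\le K}d_k^{1/4}\le C\max_{k\le K}d_k^{1/4}\le Cd_0^{2^{-N-2}}.$$

For small $d_0$ this gives (3.11) for $K+1$, and so for all $K$. For Algorithm I, (3.5) improves the bound on the maximum to $\max d_k\le C^Nd_0$.

By (3.9) the iterates converge to a point $\bar z$ with $d(\bar z)=0$. Since $\alpha_k\to0$, (3.15) gives $d_{k+1}/d_k\to0$. On good steps (3.2) gives $\|z^{k+1}-z^k\|\le Cd_k$. Thus $d_k\le\|z^k-\bar z\|\le Cd_k$ for large $k$, and the convergence is Q-superlinear. □

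## 4. Rate of Convergence

Estimate (3.15) gains a factor $\alpha_k^{1/2}$ per step, which leads only to $(C/k)^{k/2}$. In (3.4), however, $E_k$ acts on both $s^k$ and $e^{k+1}$. The vector $e^{k+1}$ is nearly the negative of the next step, so the next update supplies a second small factor.

We keep the setting of Theorem 3.4 and put $a_k=\|e^k\|+b_k^{5/4}$.

**Lemma 4.1:** If steps $k$ and $k+1$ are good, then

$$a_{k+1}\le C(\alpha_k+\alpha_{k+1}+d_k^{1/4})\,a_k.\tag{4.1}$$

**Proof:** For every good step $j$, (3.15) gives

$$d_{j+1}\le C(\alpha_j^{1/2}+d_j^{1/2})a_j\le Ca_j,\qquad\|s^j\|\le Ca_j.\tag{4.2}$$

Put $\gamma=\alpha_k^{1/2}+\alpha_{k+1}^{1/2}+d_k^{1/2}$. Then $|s^k|_k\le C\gamma a_k$. From $e^{k+1}=e^{k+2}-s^{k+1}$ we also obtain $|e^{k+1}|_{k+1}\le C\gamma a_{k+1}$.

For any $w$, the decomposition $w=P_kw+(p^{kT}w)p^k$ and (3.10) give

$$\|W_k^{1/2}w\|\le\|W_{k+1}^{1/2}w\|+\alpha_k^{1/2}\|w\|.$$

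Take $w=M_{k+1}^{-1}e^{k+1}$, and note that $M_{k+1}^{-1}-M_k^{-1}=O(d_k^{1/2})$. It follows that $|e^{k+1}|_k\le C\gamma a_{k+1}$. By (3.4), (3.14) and $b_k^3\le d_k^{1/2}a_k^2$,

$$\|e^{k+1}\|^2\le C\gamma^2a_{k+1}a_k+Cd_k^{1/2}a_k^2.$$

By (4.2), $b_{k+1}^{5/4}\le Cd_k^{1/4}a_k$, so the same bound holds for $a_{k+1}^2$. Solving this quadratic inequality gives (4.1). □

Write $r_k=\|e^{k+1}\|/\|e^k\|$.

**Theorem 4.2:** In the setting of Theorem 3.4, both algorithms satisfy

$$d_k\le(C/k)^k\quad(k\ge1),\qquad k\,\|z^k-\bar z\|^{1/k}\to0.\tag{4.3}$$

For Algorithm I, with $\eta=\|H_0-A\|+\|z^0-z^*\|^{1/4}$, we have further

$$\sum_{k\ge0}r_k\le C\eta,\qquad\|e^k\|\le\Big(\frac{C\eta}k\Big)^k\|e^0\|,\qquad\|u^{k+1}-u^*\|\le C\|e^k\|.\tag{4.4}$$

**Proof:** For Algorithm I we have $a_k\asymp\|e^k\|$. If step $k$ or $k+1$ is bad, then $\alpha_k+\alpha_{k+1}>\bar\alpha$, and (4.1) follows from (3.5). Thus (4.1) holds for all $k$. Summing its coefficients by (3.13) and Theorem 3.4 gives $\sum r_k\le C\eta$. The arithmetic–geometric mean inequality and (3.5) complete (4.4).

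For either algorithm the coefficients in (4.1) have a bounded sum. The same mean inequality, (4.2) and $a_i\le2d_i$ show that $l$ consecutive good steps multiply $d$ by at most $C^l/l!$.

Fix $k$. If $d_j\le k^{-2^Nk}$ for some $j\le k$, then $d_k\le d_j^{2^{-N}}\le k^{-k}$. Otherwise, by (3.9), each bad step before $k$ multiplies $d$ by at most $Ck^2$. The good steps form at most $N+1$ stretches, of total length $k'\ge k-N$. The multinomial theorem gives

$$d_k\le(Ck^2)^N\,\frac{((N+1)C)^{k'}}{k'!}\,d_0 .$$

Since $1/k'!\le k^N/k!$, this proves the first part of (4.3).

Along a given run all late steps are good. Apply the mean inequality to a tail of the coefficients in (4.1), whose sum is arbitrarily small. This gives $ka_k^{1/k}\to0$. The second part of (4.3) follows because $\|z^{k+1}-\bar z\|\le Ca_k$ for large $k$. □

## 5. Updates

Omitting the index $k$, we write Han's family as

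$$H^+=H+\frac{(y-Hs)c^T+c(y-Hs)^T}{c^Ts}-\frac{s^T(y-Hs)\,cc^T}{(c^Ts)^2},\tag{5.1}$$

where, for a fixed nonsingular symmetric $M$ and a constant $\mu$,

$$\|Mc-M^{-1}s\|\le\mu\max\{d,d^+\}\,\|M^{-1}s\|.\tag{5.2}$$

When $U=\{u^*\}$, this is the hypothesis on $c$ in [9, Theorem 5.2]. It holds for Powell's symmetric Broyden (PSB) update $c=s$. It also holds for $c=Ds$ with $D$ symmetric positive definite, by taking $M=D^{-1/2}$.

We also consider the convex Broyden class

$$H^+=\phi H^{DFP}+(1-\phi)H^{BFGS},\qquad\phi=\phi_k\in[0,1].\tag{5.3}$$

Here, with $\Pi=I-sy^T/y^Ts$,

$$H^{DFP}=\Pi^TH\Pi+\frac{yy^T}{y^Ts},\qquad(H^{BFGS})^{-1}=\Pi H^{-1}\Pi^T+\frac{ss^T}{y^Ts}.\tag{5.4}$$

If $H\succ0$ and $y^Ts>0$, then $0\prec H^{BFGS}\preceq H^+\preceq H^{DFP}$ [7].

**Lemma 5.1:** For Algorithm I assume $U=\{u^*\}$.

(a) An update (5.1)–(5.2) is majorized on the ball of symmetric matrices $\|H-A\|\le\delta$. Here $\delta>0$ is sufficiently small for Algorithm I and arbitrary for Algorithm II.

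(b) If $A\succ0$, an update (5.3) is majorized on every compact set of symmetric positive definite matrices.

**Proof:** We use induction on $K$ in (3.11). Put $\varepsilon=d_k|\ln d_k|$. As long as $H_k\in\mathcal H$, (3.1) and (3.2) show that $d_{k+1}$, $z^{k+1}-z^k$ and $\|y^k-A(z^k)s^k\|/\|s^k\|$ are $O(\varepsilon)$. We choose $\theta$ after $\mathcal H$, so small that the final $O(\varepsilon)$ remainders below have norm at most $d_k^{1/2}$. If $s^k=0$, then $P_k=I$ and only the changes in $A(z)$ and $M(z)$ contribute.

(a) Take $M(z)=M$ and $C_0=\|M\|^2$. Let $\mathcal H$ be the ball about $A$ of radius $2\|M\|^2\|M^{-1}\|^2\delta$. It is admissible under the stated condition on $\delta$. Put

$$\hat s=M^{-1}s,\quad\hat c=Mc,\quad v=M(y-A(z^k)s),\quad\hat\Pi=I-\hat s\hat c^T/\hat c^T\hat s .$$

By (5.2), $\hat c^T\hat s>0$ and $\hat\Pi=P_k+O(\varepsilon)$. Formula (5.1) becomes

$$M(H_{k+1}-A(z^k))M=\hat\Pi^TME_kM\hat\Pi+\frac{v\hat c^T+\hat cv^T}{\hat c^T\hat s}-\frac{\hat s^Tv\,\hat c\hat c^T}{(\hat c^T\hat s)^2}.$$

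Hence $ME_{k+1}M=P_kME_kMP_k+O(\varepsilon)$, which carries (3.12) from $k$ to $k+1$. Since $\|W_{k+1}\|\le\|W_0\|+\theta$ and $A(z^j)=A+O(\theta)$ for $j\le k+1$, we also have $H_{k+1}\in\mathcal H$ for small $\theta$.

(b) Take $M(z)=A(z)^{-1/2}$, and put $B_k=M_kH_kM_k=I+M_kE_kM_k$. We show that

$$0\prec B_k\preceq I+W_k,\qquad B_k^{-1}\preceq I+W_k.\tag{5.5}$$

This holds for $k=0$ with a suitable $C_0$, because $B_0^{-1}-I=-B_0^{-1}(B_0-I)$. As $\|W_k\|\le\|W_0\|+1$, it confines $H_k$ to a compact set $\mathcal H$ of positive definite matrices that can be fixed in advance. It also implies (3.12), since $B_k\succeq(I+W_k)^{-1}\succeq I-W_k$.

The formulas (5.4) keep their form when $H,s,y$ are replaced by $B_k$, $\hat s=M_k^{-1}s$ and $\hat y=M_ky$. Since $\hat y=\hat s+O(\varepsilon\|\hat s\|)$, we have $y^Ts>0$. By (5.5), both right sides in (5.4) are then bounded above by

$$P_k(I+W_k)P_k+p^kp^{kT}+C\varepsilon I=I+P_kW_kP_k+C\varepsilon I .$$

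By the ordering of the class, this bounds both $M_kH_{k+1}M_k$ and its inverse. Replacing $M_k$ by $M_{k+1}$ changes these two matrices by $O(\varepsilon)$. This proves (5.5) for $k+1$. □

We can now state the main theorem.

**Theorem 5.2:** Let the standing assumptions hold.

(i) *Han's algorithm.* Suppose the multiplier is unique, and use Algorithm I with an update (5.1)–(5.2). If $z^0$ and the symmetric matrix $H_0$ are sufficiently close to $z^*$ and $A$, then the iterates are defined, $z^k\to z^*$ Q-superlinearly, and (4.3) and (4.4) hold.

(ii) *No constraint qualification and any starting matrix.* Use Algorithm II with an update (5.1)–(5.2), for example PSB. For every $R>0$ there is $\epsilon>0$ such that the following holds for all symmetric $H_0$ with $\|H_0\|\le R$ and all $z^0$ with $\|z^0-z^*\|\le\epsilon$. The iterates are defined, converge Q-superlinearly to a Kuhn–Tucker pair $\bar z=(x^*,\bar u)$, and satisfy (4.3).

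(iii) *The convex Broyden class.* If $A\succ0$, then (i) and (ii) also hold for the updates (5.3). In both cases $H_0$ may range over any compact set of symmetric positive definite matrices. The neighborhood for $z^0$ depends on that set.

**Proof:** Combine Lemma 5.1 with Theorems 3.4 and 4.2. □

Han's Jacobian uniqueness condition implies that the multiplier is unique and that $A$ is positive on $\mathcal C$. Parts (i) and (iii) therefore contain Theorem 5.2 and Corollaries 5.3 and 5.4 of [9].

Inequality (3.4) also applies to the nonsymmetric updates

$$H^+=H+(y-Hs)c^T/c^Ts .\tag{5.6}$$

For Broyden's choice $c=s$ and Pearson's choice $c=y$, Han obtained only a linear rate [9, end of Section 5]. The first choice satisfies (5.2). By (3.1), so does the second when $U=\{u^*\}$ and $A\succ0$, with $M=A^{-1/2}$.

**Theorem 5.3:** Let the standing assumptions hold with a unique multiplier. Use Algorithm I with (5.6) and (5.2), and let $z^0$ and $H_0$ be sufficiently close to $z^*$ and $A$. Then $z^k\to z^*$ and $\sum r_k^2<\infty$. In particular $x^k\to x^*$ Q-superlinearly, and $\|z^{k+2}-z^*\|=o(\|z^k-z^*\|)$.

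**Proof:** The program $Q(x,H)$ depends only on the symmetric part of $H$. We apply Lemma 3.2 to that part, with $\mathcal H$ a fixed small ball about $A$. Put $F_k=ME_kM$. In the notation of Lemma 5.1(a), and using (3.5),

$$F_{k+1}=F_k\hat\Pi+v\hat c^T/\hat c^T\hat s=F_kP_k+O(d_k).$$

Let $\|F_0\|\le\delta$, and take first $\delta$ and then $d_0$ small. Induction with (3.3) and (3.5) gives $\|F_k\|\le2\delta$ and $d_{k+1}\le d_k/2$.

Put $\beta_k=\|F_kp^k\|$. In the Frobenius norm, $\|F_{k+1}\|_F^2\le\|F_k\|_F^2-\beta_k^2+Cd_k$, so $\sum\beta_k^2<\infty$. We also have $\|E_ks^k\|\le C\beta_k\|e^k\|$ and $\|E_{k+1}-E_k\|\le C(\beta_k+d_k)$. From $e^{k+1}=e^{k+2}-s^{k+1}$ it follows that

$$\|E_ke^{k+1}\|\le C(\beta_k+\beta_{k+1}+d_k+\delta r_{k+1})\|e^{k+1}\| .$$

For the symmetric part of $E_k$, the mixed term in (3.4) is at most $\frac12(\|e^{k+1}\|\|E_ks^k\|+\|s^k\|\|E_ke^{k+1}\|)$. Therefore

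$$r_k\le C(\beta_k+\beta_{k+1}+d_k^{1/2})+C\delta\,r_{k+1},$$

with $C$ independent of $\delta$. Take $C\delta\le\frac12$. Since $r_k$ is bounded, iterating this inequality bounds $(r_k)$ by the convolution of a square summable sequence with a geometric one. Thus $\sum r_k^2<\infty$. The last assertion follows from (3.5). □

## 6. Sharpness of the Rate

We construct runs of Algorithm I along which the active set changes at every step. The auxiliary symbols of this section are independent of the earlier ones.

Let $m\ge4$. Let $\mathbf e_j$ be the unit vectors of $R^m$, with indices modulo $m$, and let $S\mathbf e_j=\mathbf e_{j+1}$. For a symmetric positive definite circulant $G$, consider

$$\text{minimize }\tfrac12\xi^2+\tfrac12t^TGt\quad\text{over }x=(\xi,t)\in R\times R^m,\ t\ge0.\tag{6.1}$$

Here $z^*=0$ and $A=\operatorname{diag}(1,G)$. Of Han's hypotheses only strict complementarity fails.

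For a symmetric circulant $\Lambda$ put

$$\Gamma=(2I+S+S^T)G,\qquad\Lambda(\vartheta)=e^{\vartheta\Gamma}\Lambda .$$

Let $\lambda_j(\vartheta)=\lambda_{-j}(\vartheta)$ be the $(i+j,i)$ entry of $\Lambda(\vartheta)$, and let $V_j=\lambda_j+\lambda_{j+1}$.

**Lemma 6.1:** Suppose that, for an integer $\ell\ge0$ and numbers $\beta,c_0>0$,

$$\lambda_1(0)=-1,\qquad V_j(0)\le-c_0\ \ (j\not\equiv1,-2),\qquad V_1(\vartheta)=-\beta\vartheta^\ell(1+O(\vartheta)).\tag{6.2}$$

There is $\zeta\in(0,\frac14]$ with the following property. Let $\vartheta_0>0$, $\vartheta_0+\beta\vartheta_0^\ell\le\zeta$ and $0<\delta\le\zeta$. Then Algorithm I with the DFP update has a run on (6.1), indexed from $k=1$, with $z^1$ arbitrarily near $0$, $\|H_1-A\|\le C\delta$, and

$$\|x^{k+1}\|/\|x^k\|\asymp\delta\beta\vartheta_k^{\ell+1}.$$

Here, for some numbers $\omega_k\in[\frac12,2]$,

$$\vartheta_{k+1}=\vartheta_k-\gamma\omega_k\vartheta_k^{\ell+1},\qquad\gamma=2\beta/(\ell+1).\tag{6.3}$$

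All constants, including $\zeta$, depend only on $G$, $\ell$, $c_0$, a bound for $\|\Lambda\|$ and the $O$-term in (6.2).

**Proof:** We describe a family of candidate runs and select a true one by a fixed point argument.

*Step 1. The candidates.* Put $\mu_k=\beta\vartheta_k^\ell$ and $\bar\mu_k=\mu_0/(1+\ell\mu_0k)$. Let $X$ be the set of sequences $(\omega_k,n_k)_{k\ge0}$ with

$$\tfrac12\le\omega_k\le2,\qquad|\omega_{k+1}-\omega_k|\le\bar\mu_k,\qquad0\le n_k\le2|V_0(0)|.$$

It is convex, and compact in the product topology.

For a point of $X$ define $\vartheta_k$ by (6.3). If $\ell\ge1$ then $1/\mu_{k+1}-1/\mu_k\asymp1$, and if $\ell=0$ then $\mu_k$ is constant. In both cases $\mu_k\asymp\bar\mu_k$ and $\vartheta_k\downarrow0$, uniformly on $X$. Put

$$h_k=m(\vartheta_k-\vartheta_{k+1}),\quad\tau_k=h_k^{1/2},\quad\nu_k=\delta n_kh_k,\quad q_k=(1-\nu_k)\tau_k\mathbf e_k-\nu_k\tau_{k+1}\mathbf e_{k+1}.$$

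Then $h_k\asymp\mu_k\vartheta_k\le\zeta\mu_k$, $\ \tau_{k+1}/\tau_k=1+O(\mu_k)$, and $q_k=\tau_k\mathbf e_k+O(\tau_kh_k)$. For $k\ge1$ define

$$Y_k=I-\frac{(q_{k-1}+q_k)q_k^TG}{1+q_k^TGq_k}=I-h_k(\mathbf e_{k-1}+\mathbf e_k)\mathbf e_k^TG+O(h_k\mu_k),$$

$$Z_k=\lim_{j\to\infty}Y_j^{-1}\cdots Y_k^{-1},\qquad L_k=Z_k^T\Lambda Z_k .$$

Since $\sum_{j\ge k}h_j=m\vartheta_k$, the products are bounded and converge uniformly on $X$. By construction $L_{k+1}=Y_k^TL_kY_k$.

Let $B=(I+S^T)G$. Both $Y_{j+m-1}^{-1}\cdots Y_j^{-1}$ and $\exp((\vartheta_j-\vartheta_{j+m})B)$ equal $I+h_jB+O(h_j\mu_j)$. Comparing the products block by block gives

$$Z_k=e^{\vartheta_kB}+O\Big(\sum_{j\ge k}h_j\mu_j\Big)=e^{\vartheta_kB}+O(h_k).$$

Circulants commute and $B+B^T=\Gamma$, so $L_k=\Lambda(\vartheta_k)+O(h_k)$. Define

$$v_k=L_k(q_{k-1}+q_k),\qquad\psi_k=n_kh_k\tau_{k+1}G\mathbf e_{k+1}-v_k .$$

Then $\psi_k=-v_k+O(\tau_kh_k)$, and

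$$\mathbf e_{k+j}^T\psi_k=-\lambda_j(\vartheta_k)\tau_k-\lambda_{j+1}(\vartheta_k)\tau_{k-1}+O(\tau_kh_k).\tag{6.4}$$

We seek a point of $X$ such that, for all $k\ge1$,

$$n_kh_k=-q_{k-1}^Tv_k,\qquad\mathbf e_{k+1}^T\psi_k=0,\qquad\psi_k\ge0.\tag{6.5}$$

*Step 2. The fixed point.* By (6.2) and (6.4),

$$\mathbf e_{k+1}^T\psi_k=-(\tau_{k-1}-\tau_k)+\mu_k\tau_k(1+O(\zeta)).$$

Hence the number $R_k=h_{k-1}-h_k+(\tau_{k-1}+\tau_k)\mathbf e_{k+1}^T\psi_k$ satisfies

$$R_k=2\mu_kh_k(1+O(\zeta))=m\gamma(\vartheta_k^{\ell+1}-\vartheta_{k+1}^{\ell+1})(1+O(\zeta)).$$

Define a map on $X$ by

$$\tilde\omega_k=\frac{\sum_{j>k}R_j}{m\gamma\vartheta_k^{\ell+1}}\ \ (k\ge0),\qquad\tilde n_0=0,\qquad\tilde n_k=-\frac{q_{k-1}^Tv_k}{h_k}\ \ (k\ge1).$$

It is continuous, by uniform convergence. We have $\tilde\omega_k=1+O(\zeta)$, and $\tilde n_k=|V_0(0)|+O(\zeta)$ for $k\ge1$. Furthermore,

$$\begin{aligned}\frac{\tilde\omega_{k-1}}{\tilde\omega_k}&=\Big(1+\frac{R_k}{\sum_{j>k}R_j}\Big)\Big(\frac{\vartheta_k}{\vartheta_{k-1}}\Big)^{\ell+1}\\&=1+2\mu_k\omega_k-2\mu_{k-1}\omega_{k-1}+O(\zeta\mu_k)=1+O(\zeta\mu_k).\end{aligned}$$

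For small $\zeta$ the map therefore sends $X$ into itself. By the Schauder–Tychonoff theorem it has a fixed point.

At the fixed point the first condition of (6.5) holds. Also $h_k=\sum_{j>k}R_j$, so $R_k=h_{k-1}-h_k$, which is the second condition. For $j\not\equiv1,-2$, (6.4) gives $\mathbf e_{k+j}^T\psi_k=\tau_k(-V_j(0)+O(\zeta))>0$. Adding (6.4) for $j=1$ and $j=-2$ gives

$$\mathbf e_{k-2}^T\psi_k=-V_1(\vartheta_k)(\tau_k+\tau_{k-1})+O(\tau_kh_k)=2\mu_k\tau_k(1+O(\zeta))>0 .$$

This proves (6.5).

*Step 3. The run.* Choose any $\rho_1>0$, and put $u^1=0$ and $\rho_{k+1}=\rho_k\nu_k/(1-\nu_k)$. Define

$$x^k=\rho_k\big((-1)^k,\tau_k\mathbf e_k\big),\qquad T_k=\big[(-1)^kq_{k-1}\ \ \ I\big],\qquad H_k=A+\delta T_k^TL_kT_k .$$

Then $s^k=-\rho_kw_k/(1-\nu_k)$, where $w_k=((-1)^k,q_k)$. Moreover $T_kw_k=q_{k-1}+q_k$ and $T_{k+1}w_k=0$. The first condition of (6.5) gives

$$\nabla f(x^k)+H_ks^k=Ax^{k+1}+(H_k-A)s^k=\frac{\delta\rho_k}{1-\nu_k}\,(0,\psi_k).$$

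By the other two conditions, $x^{k+1}$ and $u^{k+1}=\delta\rho_k\psi_k/(1-\nu_k)$ form a z-solution of $Q(x^k,H_k)$. It is the only one, since $H_k\succ0$ for small $\zeta$ and the constraint gradients are independent.

As $y^k=As^k$, the DFP update replaces $H_k-A$ by $\Pi^T(H_k-A)\Pi$, where $\Pi=I-w_kw_k^TA/w_k^TAw_k$. We have $T_k\Pi=Y_kT_{k+1}$, because both sides annihilate $w_k$ and send $(0,t)$ to $Y_kt$. The updated matrix is therefore $H_{k+1}$. Finally, $\|x^{k+1}\|/\|x^k\|\asymp\nu_k\asymp\delta\beta\vartheta_k^{\ell+1}$. □

**Theorem 6.2:** Consider the minimization of $\frac12\|x\|^2$ subject to linearly independent homogeneous linear inequalities. Use Algorithm I with the DFP or the PSB update.

(a) There is one such problem, with five variables and four constraints, and a constant $c>0$ with the following property. For every small $\delta>0$ and every $K\ge1$, some run with $\|H_0-I\|\le\delta$ and $z^0$ arbitrarily near $z^*=0$ satisfies

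$$\|x^K\|\ge(c\delta/K)^K\|x^0\|>0 .$$

(b) For every integer $\ell\ge1$ there is such a problem with runs, starting arbitrarily near $z^*=0$ and $A=I$, along which $r_k\asymp k^{-1-1/\ell}$. Here the constants may depend on the run.

**Proof:** The variable $A^{1/2}x$ turns (6.1) into a problem of the stated form. This change preserves the DFP runs of Lemma 6.1 and alters norms by bounded factors. Afterwards $y=s$, so DFP and PSB coincide. It therefore suffices to apply the lemma and renumber the run from $0$.

(a) Take $m=4$, $\ell=0$ and $G=I-\frac18\mathbf 1\mathbf 1^T$. Let $\Lambda$ have first row $(0,-1,1-\beta,-1)$, with $0<\beta\le1$. On the eigenvectors of $S$ one checks that $(I+S^T)\Gamma=2(I+S^T)$. Hence $V_j(\vartheta)=e^{2\vartheta}V_j(0)$, where $V_0(0)=V_{-1}(0)=-1$ and $V_1(0)=-\beta$. Thus (6.2) holds uniformly in $\beta$.

Choose $\vartheta_0=\zeta/2$ and $\beta=\zeta/(2K)$. By (6.3), $\vartheta_k\ge\vartheta_0(1-4\beta)^K\ge\vartheta_0/2$ for $k\le K$. The first $K$ ratios are therefore at least a constant times $\delta/K$. Rescaling $\delta$ by a constant proves (a).

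(b) Take an even integer $a\ge\ell+2$, and put $m=3a+1$ and $\varphi_i=2\pi i/m$ for $0\le i\le(m-1)/2$. Since $m$ is odd, $2I+S+S^T\succ0$. We can therefore choose $G$ so that $\Gamma$ has any prescribed positive eigenvalues $\kappa_i$ at the frequencies $\pm\varphi_i$. Setting

$$\lambda_j(0)=\sum_i\frac{\chi_i\cos j\varphi_i}{2\cos(\varphi_i/2)}\qquad\text{gives}\qquad V_j(\vartheta)=\sum_i\chi_ie^{\kappa_i\vartheta}\cos\big((j+\tfrac12)\varphi_i\big).$$

Take $\chi_0=-\cos(\pi/m)$, $\chi_a=-1$ and $\kappa_0=\kappa_a=1$. For $1\le i\le\ell+1$ take

$$\kappa_i=i,\qquad\chi_i\cos(3\varphi_i/2)=-\varepsilon(-1)^{\ell+1-i}\binom{\ell}{i-1};$$

the cosine is nonzero because $m$ is odd. For all other $i$ take $\chi_i=0$ and $\kappa_i=1$. Since $3\varphi_a/2=\pi-\pi/m$, the terms $i=0$ and $i=a$ cancel in $V_1$, and

$$V_1(\vartheta)=-\varepsilon e^\vartheta(e^\vartheta-1)^\ell .$$

For $\varepsilon=0$ we have

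$$V_j(0)=-\cos\frac\pi m-\cos\Big(\frac{2\pi}m\cdot\frac a2(2j+1)\Big)\le0 .$$

Equality requires $\frac a2(2j+1)\equiv\pm\frac{3a}2\pmod m$. As $a/2$ and $2$ are prime to $m$, this means $j\equiv1$ or $j\equiv-2$. Still for $\varepsilon=0$, we have $\lambda_1(0)+\lambda_2(0)=0$ and

$$\lambda_1(0)-\lambda_2(0)=-\sin(\pi/m)\tan(\varphi_a/2)<0,$$

so $\lambda_1(0)<0$.

The strict inequalities persist for small $\varepsilon>0$. After $\Lambda$ is multiplied by a positive constant, (6.2) holds. Since $\beta\vartheta_k^\ell\asymp1/k$, Lemma 6.1 gives (b). □

Part (a) matches (4.4) in its dependence on both $k$ and the starting matrix error. Part (b) shows that, for every $p<1$, the series $\sum r_k^p$ diverges along some run. It also shows that, for every $\kappa>1$, some single run violates every bound of the form $\|e^k\|\le(C/k)^{\kappa k}$.

## 7. Comments

(1) All results are local in $z^0$. A poor starting matrix causes only boundedly many bad steps, but it may make the neighborhood of convergence very small.

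(2) The lower bounds concern Algorithm I with the DFP and PSB updates, and they rely on the failure of strict complementarity. We do not claim that $(C/k)^k$ is optimal for strictly complementary problems, for the other updates, or for Algorithm II.

(3) For Algorithm II we make no assertion about the one-step primal ratios. For the ordinary stabilized method they can fail to tend to zero even with exact Hessians [18].

(4) Theorem 5.3 answers Han's question for the primal sequence. It does not decide whether the primal–dual sequence converges Q-superlinearly in one step when constraints are present.

(5) The class (5.3) still requires $A\succ0$, as the DFP update does in [9]. The PSB update needs only positivity on the critical cone.
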